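# Exact Capture Thresholds for a Dubins Pursuer with a Memoryless, Switch-Free Turn-Rate Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Dubins pursuer that must capture a slower simple-motion evader from every initial configuration in the plane, using a memoryless feedback law whose turn-rate command is continuous in time. Let $\gamma\in(0,1)$ be the speed ratio and $\ell$ the capture radius measured in turning radii. First, we show that such a law exists if and only if $\ell$ exceeds an explicit threshold. This threshold equals Isaacs' threshold for the homicidal chauffeur game when $\gamma\sin^{-1}\gamma\le1$, that is, up to $\gamma\approx0.8975$, and is strictly larger otherwise. Next, we show that the law can be mirror-symmetric if and only if $\ell\ge\gamma$, can be continuous in the state if and only if $\ell>1+\gamma$, and can never be both. Finally, we show that one such law can serve against all slower evaders if and only if $\ell\ge2$.

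## I. Introduction

A vehicle that can neither stop nor turn on the spot, such as a fixed-wing interceptor, is often steered by a law that maps the measured range and bearing of its target to a turn rate. Patra, Jha, and Hota [1] recently asked three things of such a law: capture of every admissible evader, respect for the turn-rate limit, and a command that is continuous in time. They gave a law that achieves all three when the capture radius is large. This paper determines exactly when any memoryless law can do so.

Without the third requirement, the problem is the homicidal chauffeur game (HCG) of Isaacs [2] and Merz [3]. Let $\gamma$ be the ratio of the evader's speed bound to the pursuer's speed, and let $\ell$ be the ratio of the capture radius to the minimum turning radius. The HCG pursuer captures from every initial state when

$$\ell>\ell_I(\gamma):=\sqrt{1-\gamma^2}+\gamma\sin^{-1}\gamma-1. \tag{1}$$

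In the classical regime $\gamma^2+\ell^2<1$, it cannot do so when $\ell<\ell_I$. Its optimal command, however, jumps between hard turns and straight motion. Its strategy also depends on the evader's speed, which a deceptive evader can exploit [4].

Closed-form laws avoid these jumps. Bearing-proportional steering guarantees either capture or tracking [5]. The designs of [6] guarantee capture, but they vary the pursuer's speed and use the evader's heading. The law of [1] needs only range and bearing, and it is certified when

$$\ell>1+\frac{\pi\gamma}{\sqrt{2(1-\gamma)}}. \tag{2}$$

At $\gamma=0.4$, this is about 26 times the radius in (1), and it diverges as $\gamma\to1$.

It is well known that strategies continuous in the *state* can be weaker than discontinuous ones [7, 8], and that topology can obstruct continuous global stabilization [9]. Continuity in *time* is a milder demand. The law of [1] is discontinuous along the ray behind the pursuer, yet its command never jumps, because that ray repels every engagement. This raises the question of whether the discontinuity is needed, and of what can be gained by placing repelling discontinuities elsewhere. We are not aware of earlier work on either point.

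Call a memoryless law *switch-free* if its command is continuous along every engagement. Our contributions, all for capture from every initial state, are as follows.

1. A switch-free capturing law is shown to exist if and only if $\ell>\ell^\star(\gamma)$, with $\ell^\star$ given by (6). One short spiral arc of discontinuity suffices. The threshold equals $\ell_I$ exactly when $\gamma\sin^{-1}\gamma\le1$.
2. The exact condition is shown to be $\ell\ge\gamma$ for mirror-symmetric switch-free laws, a class that contains the law of [1]. For laws continuous in the state, it is $\ell>1+\gamma$.
3. The guarantee of [1] holds below a ceiling on the evader's speed. We show that a switch-free law can dispense with any ceiling below the pursuer's own speed if and only if $\ell\ge2$, and we bound the capture time in that case.

Section II formulates the problem, and Section III contains the laws and the proofs. Section IV evaluates the thresholds numerically, and Section V concludes.

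## II. Problem Formulation

The pursuer has constant speed $v$, turn-rate limit $\omega_m$, and capture radius $r_c>0$. The evader moves in any direction with speed at most $\mu_m\in(0,v)$. We measure length in units of $v/\omega_m$ and time in units of $1/\omega_m$, so that $\gamma=\mu_m/v$ and $\ell=r_c\omega_m/v$.

Let $z=(x,y)=\rho(\cos\alpha,\sin\alpha)$ be the evader's position in the pursuer's frame, with $x$ pointing ahead and $y$ to the left. Thus $\rho$ is the range and $\alpha$ is the heading error, taken in $(-\pi,\pi]$ unless stated otherwise. With turn rate $u\in[-1,1]$ and evader velocity $w$ expressed in this frame,

$$\dot x=-1+uy+w_x,\qquad \dot y=-ux+w_y. \tag{3}$$

In terms of the radial and transverse components of $w$,

$$\dot\rho=w_\rho-\cos\alpha,\qquad \dot\alpha=\frac{\sin\alpha+w_\alpha}{\rho}-u. \tag{4}$$

Play takes place in $\Omega:=\{\rho>\ell\}$, and capture occurs at the time $t_c$ when $\rho$ reaches $\ell$. The *rear ray* is $\{y=0,\ x<-\ell\}$.

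**Assumption 1 (Information structure).** The pursuer measures $z$ exactly and has no memory. A *law* is a Borel function $u:\Omega\to[-1,1]$. Its design may use $\ell$ and $\gamma$.

**Assumption 2 (Admissible evader strategy).** An *input* is any measurable $w(t)$ with $|w|\le\gamma$. An *engagement* is a locally absolutely continuous curve in $\Omega$, starting at $t=0$, that satisfies (3) almost everywhere with $u=u(z(t))$ for some input.

**Definition 1 (Winning law).** An *escape* is an engagement defined on $[0,\infty)$. A law is *winning* if it has no escape, and every initial state and input produce an engagement on some interval of positive length.

The velocity in (3) is bounded on bounded time intervals. Hence, under a winning law, any engagement can be continued with any input until capture, which occurs in finite time.

**Definition 2 (Switch-free and symmetric laws).** A law is *switch-free* if, along every engagement, $u(z(t))$ is continuous at every $t>0$ of its interval of definition. It is *symmetric* if $u(x,-y)=-u(x,y)$ for $y\ne0$.

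The instant $t=0$ is excluded so that an engagement may start on a discontinuity, as in [1]. A law that is winning and switch-free at $\gamma$ remains so at every smaller ratio, so $\gamma$ need only be an upper bound. Reflection in the $x$-axis preserves both properties, so every statement below about the left side has a counterpart on the right.

**Problem 1.** Find all $(\gamma,\ell)$ that admit a winning switch-free law. Do the same when the law must also be symmetric, continuous on $\Omega$, or valid for all $\gamma\in(0,1)$ at once.

## III. Control Strategies and Capture Thresholds

Define

$$\alpha_0:=\cos^{-1}\gamma,\qquad \chi_0:=\sin^{-1}\gamma=\tfrac\pi2-\alpha_0,\qquad q(\chi):=\gamma\chi+\cos\chi-1. \tag{5}$$

By (4), the range decreases when $|\alpha|<\alpha_0$, as observed in [1], and it increases when $|\alpha|>\pi-\alpha_0$. The quantity $q(\chi)$ is the sideways lead that the evader gains in time $\chi$ over a hard-turning pursuer, and $\ell_I=q(\chi_0)$. The threshold of this paper is

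$$\ell^\star(\gamma):=\max_{0\le\chi\le\chi_0}\ \frac{\gamma\chi+\cos\chi-1}{\sin(\alpha_0+\chi)}. \tag{6}$$

Both players will use the following function, defined for $0\le\alpha\le\alpha_0$:

$$J(\rho,\alpha):=\min_{0\le\chi\le\chi_0}j,\qquad j:=\rho\sin(\alpha+\chi)-q(\chi)=x\sin\chi+y\cos\chi-q(\chi). \tag{7}$$

Where the minimizer is interior, the level curves of $J$ are Isaacs' involute barriers [2]. We prove the properties that we need.

**Lemma 1 (Lateral margin).**

*(a) $J$ is continuous and nondecreasing in $\rho$ and $\alpha$, and $J\le y$. Moreover, $J(\ell,\alpha_0)>0$ if and only if $\ell>\ell^\star$.*

*(b) $J(\gamma,\alpha)>0$ for $0<\alpha\le\alpha_0$. In particular, $\ell^\star<\gamma$.*

*(c) $J$ does not increase along an engagement while $0<\alpha<\alpha_0$ and $u=1$.*

*(d) On $\{0<\rho<\gamma,\ 0<\alpha<\alpha_0\}$, the minimizer $\chi$ is unique and $J$ is smooth, with $\partial_\rho J>0$ and $\partial_\alpha J>0$. There, for any $u\in[-1,1]$, the velocity*

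$$w=\big(\sin\chi+u(\gamma-\sin\chi)\big)\,n,\qquad n:=(\sin\chi,\cos\chi), \tag{8}$$

*satisfies $|w|\le\gamma$ and gives $\dot J=0$.*

*Proof.* (a) Since $0\le\alpha+\chi\le\pi/2$, each $j$ is nondecreasing in $\rho$ and $\alpha$. Each is also 1-Lipschitz in $z$, and hence so is $J$. Taking $\chi=0$ gives $J\le y$. The last claim restates (6).

(b) The function

$$m(\chi):=\gamma\sin\chi-q(\chi) \tag{9}$$

satisfies $m(0)=0$ and $m'=\sin\chi-\gamma(1-\cos\chi)>0$ on $(0,\chi_0]$. Thus $\gamma\sin(\alpha+\chi)>\gamma\sin\chi\ge q(\chi)$ for $0<\alpha\le\alpha_0$.

(c) We have

$$\partial_\chi j=\rho\cos(\alpha+\chi)+\sin\chi-\gamma=x\cos\chi+(1-y)\sin\chi-\gamma. \tag{10}$$

For $\alpha<\alpha_0$, this is positive at $\chi_0$. Hence $\chi_0$ is not a minimizer, and $\partial_\chi j\ge0$ at every minimizer. At almost every time, the derivative of $J$ equals that of $j$ with $\chi$ frozen at a minimizer, because $j-J$ has a minimum at that time. By (3),

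$$\dot J=n\cdot w-\sin\chi-u\rho\cos(\alpha+\chi). \tag{11}$$

For $u=1$, this is at most $-\partial_\chi j\le0$.

(d) Here $0<x<\gamma$ and $y<1$. So (10) is strictly concave in $\chi$, negative at $0$, and positive at $\chi_0$. It therefore has a single, simple zero, which is the minimizer and depends smoothly on $z$. At this zero, $\partial_\alpha J=\rho\cos(\alpha+\chi)=\gamma-\sin\chi>0$ and $\partial_\rho J=\sin(\alpha+\chi)>0$. The coefficient in (8) lies in $[2\sin\chi-\gamma,\gamma]$, and substitution in (11) gives $\dot J=0$. ∎

### A. Escape below the threshold

The obstruction to a continuous command is that intermediate turn rates allow the evader to freeze the relative position.

**Lemma 2 (Forbidden turn rates).** *Let $u$ be winning.*

*(a) Everywhere in $\Omega$,*

$$\cos^2\alpha+(\rho u-\sin\alpha)^2>\gamma^2. \tag{12}$$

*(b) Every $C^1$ curve in $\Omega$ with $|\dot z+(1,0)|\le\gamma-\rho$ is an engagement.*

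*(c) If $u$ is also switch-free, then for $\ell<\rho<\gamma$ and $\alpha_0<\alpha<\pi-\alpha_0$,*

$$\sin\alpha-\rho u>\sqrt{\gamma^2-\cos^2\alpha}. \tag{13}$$

*Proof.* (a) If (12) fails at a point, then $w_\rho=\cos\alpha$, $w_\alpha=\rho u-\sin\alpha$ is admissible and keeps $z$ constant forever.

(b) The term $u\,(y,-x)$ in (3) has norm at most $\rho$, so the required input has norm at most $\gamma$.

(c) Let $U$ be the stated region. By (12), $\sin\alpha-\rho u$ has no zero in $U$. Fix $p\in U$, and let $p'=p+(\delta,0)$ with $\delta>0$ small. By (b), the segment from $p'$ to any point sufficiently near $p$ is traced by an engagement in $U$, which may be started slightly before $p'$. The command is continuous along this segment. Hence $\sin\alpha-\rho u$ has the same sign at all points near $p$ as it has at $p'$.

Since $U$ is connected, the sign is constant. It is positive at $\alpha=\pi/2$, where $\rho u<\gamma<1$. Now (12) gives (13). ∎

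Because a law need not be continuous, we construct some engagements by quadrature. Suppose that $g$ is positive, bounded, and Borel on an interval, and that $1/g$ is locally integrable. Then inverting $t=\int d\sigma/g(\sigma)$ gives a Lipschitz solution of $\dot\sigma=g(\sigma)$, which traverses the interval in finite or infinite time.

**Lemma 3 (Necessity).** *If $\ell\le\ell^\star(\gamma)$, no law is both winning and switch-free.*

*Proof.* Suppose that $u$ is such a law. By Lemma 1(b), $\ell<\gamma$. Let

$$\Gamma:=\{\rho=\gamma,\ |\alpha|\ge\pi-\alpha_0\}.$$

We show that the evader can go from any point of $\Gamma$ back to $\Gamma$, taking time at least $\chi_0/(1+1/\gamma)$. Repeating this gives an escape, which is a contradiction.

*Step 1: Wait.* Take $w=0$. Then $\rho$ is $C^1$ and initially increasing. Since capture occurs, $t_1:=\inf\{t:\rho(t)<\gamma\}$ is positive and finite. There are times $t_2>t_1$, arbitrarily close to $t_1$, with $\ell<\rho<\gamma$ and $\dot\rho<0$, and hence with $x>0$. In particular, $|\alpha(t_1)|\le\pi/2$. Since $|\dot\alpha|\le1+1/\gamma$ on $[0,t_1]$, we obtain $t_1\ge\chi_0/(1+1/\gamma)$.

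*Step 2: Choose a side.* We claim that, up to reflection, the evader can reach a state with $\ell<\rho<\gamma$ such that

$$\text{either}\quad \alpha_0\le\alpha<\tfrac\pi2,\qquad\text{or}\quad 0<\alpha<\alpha_0\ \text{ and }\ J>0. \tag{14}$$

If $\alpha(t_1)\neq0$, assume that it is positive. By Lemma 1(b) and continuity, (14) holds at any time $t_2$ of Step 1 close enough to $t_1$.

If $\alpha(t_1)=0$, assume by reflection that $u_1:=u(z(t_1))\le0$. The evader changes to $w=(0,\gamma)$ at $t_1$. With $\tau=t-t_1$, continuity of the command gives

$$x=\gamma-\tau+o(\tau),\qquad y=\gamma(1-u_1)\tau+o(\tau).$$

Thus $\rho<\gamma$ and $0<\alpha<\alpha_0$ for small $\tau>0$. Moreover, uniformly in $\chi$,

$$j\ge m(\chi)+\tau(\gamma\cos\chi-\sin\chi)-o(\tau).$$

The coefficient of $\tau$ is positive near $\chi=0$, and $m$ is bounded away from zero elsewhere. So $J>0$ for small $\tau$, and (14) holds.

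*Step 3: Dodge.* Suppose that the second case of (14) holds. By Lemma 1(d), the level curve of $J$ through the current state is a graph on which $\alpha$ increases as $\rho$ decreases. Since $J(\ell,\alpha)\le J(\ell,\alpha_0)\le0$, this curve reaches $\alpha=\alpha_0$ at a range greater than $\ell$.

Under (8), the relative velocity is tangent to the curve, and $\dot\rho\le\gamma-\cos\alpha<0$. Quadrature in $\rho$ therefore gives an engagement along the curve. It reaches $\alpha=\alpha_0$ in finite time, since otherwise it would be an escape.

*Step 4: Slip past.* Now take $w_\rho=\cos\alpha$ and $w_\alpha=0$. The range stays constant, and (13) gives

$$\dot\alpha>\frac{\sqrt{\gamma^2-\cos^2\alpha}}{\rho}.$$

The reciprocal of this bound is integrable on $(\alpha_0,\pi-\alpha_0)$, so quadrature brings the evader to $\alpha=\pi-\alpha_0$. By Lemma 2(b), it can then follow $\dot z=(-1,0)$ to $\Gamma$. ∎

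### B. Capture above the threshold

Let $\ell>\ell^\star$. By Lemma 1(a), we can choose $0<b<a<\alpha_0$ and $\varepsilon>0$ with

$$J(\ell,b)>\varepsilon. \tag{15}$$

Then $\varepsilon<\ell\sin b$, so $y>\varepsilon$ whenever $\rho\ge\ell$ and $b\le\alpha\le\pi-b$. Introduce the spiral coordinate

$$s:=\rho-\ell-4-4\alpha.$$

We use the following closed subsets of $\{\rho\ge\ell,\ 0\le\alpha\le\pi\}$.

| Set | Definition | Role |
|---|---|---|
| $\mathcal W$ | $\alpha\le b,\ y\ge\varepsilon$ | final approach |
| $\mathcal T$ | $\alpha\le\pi-a,\ y\ge\varepsilon,\ s\ge0$ | turn toward the evader |
| $\mathcal A$ | $a\le\alpha\le\pi-b,\ s\le0$ | turn away to gain room |
| $\mathcal B$ | $\alpha\ge\pi/2,\ \rho\ge\ell+4+4\pi$ | evader far behind |
| $\mathcal S$ | $a\le\alpha\le\pi-a$ | flank |
| $\mathcal C$ | $\alpha\ge\pi-b/2$ | beside the rear ray |

A prime denotes reflection in the $x$-axis. We specify a set $\mathcal L$ of hard left turns and a set $\mathcal R$ of hard right turns in one of two ways:

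$$\mathcal L=\mathcal W\cup\mathcal T\cup\mathcal B\cup\mathcal B'\cup\mathcal S',\qquad \mathcal R=\mathcal W'\cup\mathcal A, \tag{16}$$

$$\mathcal L=\mathcal W\cup\mathcal T\cup\mathcal B\cup\mathcal C\cup\mathcal A',\qquad \mathcal R=\mathcal L'. \tag{17}$$

We call $\mathcal L\cap\mathcal R\cap\Omega$ the *cut*. For (16), it is the spiral arc

$$\Sigma:=\{a\le\alpha\le\pi-a,\ s=0\}.$$

For (17), it consists of $\Sigma$, $\Sigma'$, and the rear ray. Off the cut, we interpolate with Urysohn's formula

$$u(z):=\frac{\operatorname{dist}(z,\mathcal R)-\operatorname{dist}(z,\mathcal L)}{\operatorname{dist}(z,\mathcal R)+\operatorname{dist}(z,\mathcal L)}, \tag{18}$$

which is locally Lipschitz and takes values in $[-1,1]$. We set $u=1$ on $\Sigma$. For (17), we also set $u=1$ on the rear ray and $u=-1$ on $\Sigma'$, so that the law is symmetric.

Turning away in order to return from a distance is Isaacs' swerve maneuver [2]. Here the state passes around the end of $\Sigma$, so the maneuver involves no switch.

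**Lemma 4 (Sufficiency).** *If $\ell>\ell^\star$, the law (18) with the sets (16) is winning and switch-free. If $\ell\ge\gamma$, the same holds with the sets (17).*

*Proof.* The second law is defined because $\gamma>\ell^\star$. For $\rho\ge4$, (4) gives

$$|\dot\alpha+u|\le\frac{1+\gamma}{4}<\frac12,\qquad |\dot s-4u|\le2(1+\gamma)<4. \tag{19}$$

*Step 1: No engagement meets the cut at a positive time.* Suppose that $z(t_1)\in\Sigma$ with $t_1>0$. We claim that just before $t_1$, we have $u=1$ if $s\ge0$ and $u=-1$ if $s<0$. This is clear when $a<\alpha(t_1)<\pi-a$. The two ends of $\Sigma$ are handled as follows.

- If $\alpha(t_1)=a$, the range is decreasing. So $s<0$ forces $\alpha>a$ just before $t_1$.
- If $\alpha(t_1)=\pi-a$, the range is increasing. So $s\ge0$ forces $\alpha<\pi-a$ just before $t_1$.

In both cases, the state lies in $\mathcal T$ when $s\ge0$ and in $\mathcal A$ when $s<0$, which proves the claim.

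By (19), $\dot s>0$ almost everywhere on $\{s\ge0\}$, and $\dot s<0$ almost everywhere on $\{s<0\}$. Since $\dot s=0$ almost everywhere on $\{s=0\}$, that set of times is null. Hence $|s|$ is strictly increasing, which contradicts $s(t_1)=0$.

For (17), reflection handles $\Sigma'$. Near a point of the rear ray, we have $\dot y=u|x|+w_y$ with $|x|>\gamma$, where $u=1$ for $y\ge0$ and $u=-1$ for $y<0$. The same argument therefore applies to $|y|$. Both laws are thus switch-free.

*Step 2: Engagements exist.* Off the cut, this is Carathéodory's theorem. From a point of $\Sigma$, the solution with $u\equiv1$ initially stays in $\mathcal T$ by (19), so it is an engagement. For (17), reflection handles $\Sigma'$, and the solution with $u\equiv1$ from the rear ray initially stays in $\mathcal C$.

It remains to exclude escapes. Suppose that one exists.

*Step 3: The escape visits $\mathcal S\cap\mathcal T$ at a positive time, up to reflection in the case of (17).* Otherwise, at positive times, $uy<0$ whenever $z\in\mathcal S\cup\mathcal S'$, and then $\dot x\le-(1-\gamma)$. Consider the Lipschitz function

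$$V:=\begin{cases}\rho,&|\alpha|\le a,\\ x/\cos a,&a\le|\alpha|\le\pi-a,\\ -\rho,&|\alpha|\ge\pi-a.\end{cases}$$

In each of the three regions, $\dot V\le-(\cos a-\gamma)<0$ almost everywhere, so $V\to-\infty$. Since $|V|\le\rho$ and $V$ has the sign of $x$, the state eventually remains in $\mathcal B\cup\mathcal B'$. There the command is constantly $1$ or constantly $-1$; for (17), this uses Step 1. By (19), the heading error then rotates at a rate of at least $1/2$. This is incompatible with $x$ remaining negative.

*Step 4: The pursuer lines up.* Near any point of $\mathcal T\setminus\Sigma$, the command is close to $1$. By (19), $s$ increases and $\alpha$ decreases there. Hence the state remains in $\mathcal T$ until $y=\varepsilon$, which happens in finite time because $\dot\alpha\le-1/2$. At that instant, $\alpha<b$ and $J\le y=\varepsilon$.

*Step 5: The evader cannot dodge.* While $|\alpha|\le b$, the inequality $J(\rho,|\alpha|)>\varepsilon$ implies $|y|>\varepsilon$. The state would then lie in $\mathcal W$ or $\mathcal W'$, where $J(\rho,|\alpha|)$ cannot increase by Lemma 1(c). So $J(\rho,|\alpha|)\le\varepsilon$ persists as long as $|\alpha|\le b$.

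By (15) and monotonicity in $\rho$, the value $|\alpha|=b$ is never reached. Consequently, $\dot\rho\le\gamma-\cos b<0$ from then on, and the engagement is not an escape. ∎

### C. The thresholds

**Theorem 1 (Exact capture thresholds).** *Let $\gamma\in(0,1)$ and $\ell>0$. Under Assumptions 1 and 2, the following hold.*

*(a) A winning switch-free law exists if and only if $\ell>\ell^\star(\gamma)$.*

*(b) A symmetric winning switch-free law exists if and only if $\ell\ge\gamma$.*

*(c) A winning law that is continuous on $\Omega$ exists if and only if $\ell>1+\gamma$. No such law is symmetric.*

*Proof.* (a) This follows from Lemmas 3 and 4.

(b) Lemma 4 gives sufficiency. Suppose that $\ell<\gamma$ and that $u$ is symmetric, winning, and switch-free.

If an engagement arrives at a point $p$ of the rear ray with $y\ne0$ just before, then $u(p)=0$. Indeed, the reflection of its last portion is also an engagement, and it arrives at $p$ with the opposite command. Continuity along both gives $u(p)=-u(p)$.

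Call an engagement on $[0,T]$, with $T>0$, *neutral* if it ends on the rear ray at a zero of $u$. One exists: by Lemma 2(b), take a short segment of small nonzero slope that ends on the rear ray at a range below $\gamma$.

Every neutral engagement has a strictly longer neutral extension. To see this, continue it with $w=(0,\gamma\sin\ln\tau)$, where $\tau=t-T$. The command tends to zero as $\tau\to0$, so

$$y=\frac{\gamma\tau}{2}\,(\sin\ln\tau-\cos\ln\tau)+o(\tau).$$

Thus $y$ changes sign at arbitrarily small $\tau$. The state leaves the rear ray and returns to it, necessarily at a zero of $u$.

We now use a standard greedy argument (compare [10]). At stage $k$, let $h_k$ be the supremum of the durations that a neutral extension can add, and extend by at least $\frac12\min\{h_k,1\}$. The total duration is finite, since there is no escape.

The limiting state has $y=0$ and $x<0$. It lies in $\Omega$ because the range increases near $\alpha=\pi$. By continuity of the command, the limiting engagement is neutral. It can therefore be extended neutrally by some $h>0$. But then $h_k\ge h$ for all $k$, which contradicts the finite total duration.

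(c) Let $\ell>1+\gamma$, fix $a\in(0,\alpha_0)$, and consider the continuous law

$$u=\min\{1,\ 2|\alpha|/a-1\}. \tag{20}$$

For $|\alpha|\ge a$, we have $\dot\alpha\le(1+\gamma)/\ell-1<0$. At $\alpha=0$, we have $\dot\alpha\ge1-\gamma/\ell>0$. So the sector $0\le\alpha\le a$ is invariant. If the heading error is ever in $(a,2\pi-a)$ modulo $2\pi$, it decreases at a uniform rate toward this sector. Any escape would therefore eventually remain in $|\alpha|\le a$, where $\dot\rho\le\gamma-\cos a<0$. Hence (20) is winning.

Conversely, let $u$ be continuous and winning. On the two rays $\alpha=\pm\pi/2$, (12) reads $|uy-1|>\gamma$. So $uy-1$ has constant sign on each ray. If it is negative on both, then a resting evader that starts in $x<0$ stays there by (3), and its range increases forever. We may therefore assume that $\rho u>1+\gamma$ on the whole ray $\alpha=\pi/2$. Since $u\le1$, this gives $\ell\ge1+\gamma$.

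Suppose that $\ell=1+\gamma$. By (12) and connectedness, $\rho u-\sin\alpha>\sqrt{\gamma^2-\cos^2\alpha}$ for $\alpha_0<\alpha<\pi-\alpha_0$. Consider the curve

$$\rho=\ell+\delta,\qquad \alpha=\tfrac\pi2+\delta,\qquad \delta=\delta_0e^{-t}.$$

By (4), it requires $w_\rho=-\delta-\sin\delta$ and $w_\alpha=\rho u-\sin\alpha-\rho\delta$. For small $\delta_0$,

$$0<w_\alpha\le(\ell+\delta)(1-\delta)-\cos\delta\le\gamma(1-\delta).$$

Hence $|w|^2\le4\delta^2+\gamma^2(1-\delta)^2\le\gamma^2$, and the curve is an escape. So $\ell>1+\gamma$.

Finally, a continuous symmetric law vanishes on the rear ray, and an evader resting there escapes. ∎

We next compare $\ell^\star$ with Isaacs' threshold.

**Proposition 1 (Cost of a continuous command).** *If $\gamma\sin^{-1}\gamma\le1$, then $\ell^\star=\ell_I$. Otherwise, $\ell^\star>\ell_I$. As $\gamma\to1$, we have $\ell^\star\to1$, whereas $\ell_I\to\pi/2-1$.*

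*Proof.* Put $\psi=\chi_0-\chi$ and $\kappa=\gamma\chi_0-1$. The ratio in (6) becomes

$$\sqrt{1-\gamma^2}+\frac{\kappa-\gamma(\psi-\sin\psi)}{\cos\psi},$$

which equals $\ell_I$ at $\psi=0$. If $\kappa\le0$, the fraction is at most $\kappa$, so $\psi=0$ is a maximizer. If $\kappa>0$, the expression is $\ell_I+\kappa\psi^2/2+O(\psi^3)$, which exceeds $\ell_I$ for small $\psi>0$.

For fixed $\chi\in(0,\pi/2)$, the ratio in (6) tends to $(\chi+\cos\chi-1)/\sin\chi$ as $\gamma\to1$. This quantity tends to $1$ as $\chi\to0$. Together with $\ell^\star<\gamma$, this proves that $\ell^\star\to1$. The limit of $\ell_I$ follows from (1). ∎

*Remark 1.* The condition $\gamma\sin^{-1}\gamma\le1$ is equivalent to $\gamma^2+\ell_I^2\le1$. The two thresholds thus separate exactly where Isaacs' curve leaves the classical regime. Beyond that point, for $\ell_I<\ell\le\ell^\star$, the HCG pursuer wins from every state, but no memoryless switch-free law does.

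Theorem 1 allows the law to depend on a speed ceiling. The last result determines when no ceiling is needed.

**Theorem 2 (One law for all slower evaders).** *Under Assumptions 1 and 2, a single law that is winning and switch-free at every $\gamma\in(0,1)$ exists if and only if $\ell\ge2$. In that case, the law*

$$u=\max\{-1,\min\{1,\alpha\}\} \tag{21}$$

*has this property, and against an evader of speed ratio $\gamma$,*

$$t_c\le\frac{\rho(0)-\ell}{1-\gamma}+\frac{4|\alpha(0)|}{(1-\gamma)^2}. \tag{22}$$

*Proof.* Let $\ell\ge2$. The law (21) is discontinuous only on the rear ray. The arguments for that ray in Steps 1 and 2 of Lemma 4 show that the law is switch-free and that engagements exist.

Let $G(\sigma)=-2\ln\cos\sigma$ on $[0,1]$, and continue $G$ linearly with slope $4/(1-\gamma)$ on $[1,\pi]$. Put $E=\rho+G(|\alpha|)$. By symmetry, it suffices to consider $\alpha\ge0$. For $\alpha\le1$, we use $\rho\ge2$, $\alpha\ge\sin\alpha$, and the Cauchy–Schwarz inequality to obtain

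$$\begin{aligned}\dot E&=w_\rho+\frac{2\tan\alpha}{\rho}\,w_\alpha-\cos\alpha-2\tan\alpha\Big(\alpha-\frac{\sin\alpha}{\rho}\Big)\\&\le\gamma\sec\alpha-\cos\alpha-\tan\alpha\sin\alpha=-(1-\gamma)\sec\alpha.\end{aligned}$$

For $\alpha\ge1$, we have $\dot\alpha\le-(1-\gamma)/2$, so $\dot E\le(1+\gamma)-2$. Thus $\dot E\le-(1-\gamma)$ throughout. Since $2\tan1<4$, we also have $G(\sigma)\le4\sigma/(1-\gamma)$. As $E>\ell$ before capture, (22) follows.

Conversely, let $\ell<2$, and suppose that $u$ is winning and switch-free at every $\gamma<1$. Letting $\gamma\to1$ in (12) gives $u(\rho^2u-2y)\ge0$. So each state with $y\ne0$ is of one of two types:

$$\text{away: } uy\le0,\qquad\qquad \text{toward: } uy\ge2y^2/\rho^2>0.$$

By continuity of the command, the type cannot change along an engagement while $t>0$ and $y\neq0$. Fix $r\in(\ell,2)$. All states near $(0,\pm r)$ are of the away type, since the other type would require $|u|>1$. In the rest of the proof, we take $\alpha\in[\pi/2,3\pi/2]$.

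Start at $(0,r)$ with $w=(0,\frac12)$. While $y>0$, the type remains away, so $\dot x\le-1$ and $\rho\dot\rho=-x+y/2>0$. Capture cannot occur in this phase, and there is no escape. Hence the state reaches the rear ray. On arrival, the continuous quantity $\dot y=u|x|+\frac12$ is nonpositive, so $u<0$.

From that instant, take $w=0$. Since $\dot y=u|x|<0$, the state enters $y<0$, and it is of the toward type there. While $\pi<\alpha<3\pi/2$, we have $\dot\alpha\ge|\sin\alpha|/\rho>0$ and $\dot\rho>0$. Again there is neither capture nor escape, so the state reaches $\alpha=3\pi/2$.

This path is the graph of a continuous function $\alpha_1(\rho)$ on an interval $[r,r_1]$, running from $\pi/2$ to $3\pi/2$. On it, $u\le0$, with strict inequality where $y\le0$. The same construction from $(0,-r)$ gives a graph $\alpha_2(\rho)$ on $[r,r_2]$, running from $3\pi/2$ to $\pi/2$. On that graph, $u\ge0$, with strict inequality where $y\ge0$.

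The difference $\alpha_1-\alpha_2$ is negative at $r$ and nonnegative at $\min\{r_1,r_2\}$, so the graphs meet. At a common point, the two sign conditions on $u$ contradict each other. ∎

*Remark 2.* The law (21) is a saturated form of the bearing-proportional steering in [5]. An evader that flees radially survives for at least $(\rho(0)-\ell)/(1-\gamma)$ against any pursuer. So for each $\gamma$, the worst-case capture time of (21) is optimal up to an additive constant independent of the initial range.

## IV. Numerical Results

The values below are evaluations of the formulas above; no simulation is involved. Table 1 compares the exact thresholds with the sufficient condition of [1].

**Table 1. Threshold values of $\ell$**

| $\gamma$ | Isaacs, $\ell_I$ | Switch-free, $\ell^\star$ | Symmetric switch-free | Continuous in the state | Condition (2) of [1] |
|---|---|---|---|---|---|
| 0.40 | 0.081 | 0.081 | 0.40 | 1.40 | 2.15 |
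| 0.80 | 0.342 | 0.342 | 0.80 | 1.80 | 4.97 |
| 0.95 | 0.503 | 0.508 | 0.95 | 1.95 | 10.44 |
| 0.99 | 0.556 | 0.623 | 0.99 | 1.99 | 22.99 |
| $\to1$ | 0.571 | 1 | 1 | 2 | $\infty$ |

The example in [1] has $v=0.5$ m/s, $\omega_m=10$ rad/s, and $\mu_m=0.2$ m/s. For these values, (2) requires a capture radius of about 107 mm. The exact thresholds are 70 mm for laws continuous in the state, 20 mm for symmetric switch-free laws, and about 4.1 mm for general switch-free laws.

At the radius $r_c=125$ mm used in that example, $\ell=2.5$. The law (21) therefore captures every evader whose speed bound is below 0.5 m/s, whereas the ceiling certified in [1] is 0.242 m/s. For $\mu_m=0.2$ m/s, initial range 0.188 m, and $|\alpha(0)|=3$, the bound (22) is about 3.54 s, compared with 7.89 s in [1].

## V. Conclusion

We determined when a memoryless Dubins pursuer can capture a slower evader from every initial state without a jump in its turn rate. The exact condition is $\ell>\ell^\star(\gamma)$, which agrees with Isaacs' condition up to $\gamma\approx0.8975$ and is stricter beyond it. The condition becomes $\ell\ge\gamma$ under mirror symmetry, $\ell>1+\gamma$ under continuity in the state, and $\ell\ge2$ when one law must serve against all slower evaders.

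The laws (18) were designed for existence and not for speed. They use the full turn rate, and we do not claim a uniform bound on the slew of their commands. It remains open how closely a switch-free law can approach the optimal capture time near these thresholds, and how the thresholds change under measurement noise.
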